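\documentclass[10pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Small sets of lattice points that need many parallel hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f(n,T)$ be the least size of a subset of $\{-T,\dots,T\}^n$ that cannot be covered by $2T$ parallel hyperplanes. Fukshansky and Hsu showed that $f(n,T) \geq 2T+n$, with equality for $T=1$. We prove that $f(n,T) = (1+o(1))(2T+n)$ as $T+n \to \infty$, whatever the relative size of $n$ and $T$. We also show that for fixed $n$, large $T$ and $\sqrt T \leq k \leq T/\log T$, the cube contains $k$ points that need $k - O_n((k^2/T)^{2/3} \log^2 T)$ parallel hyperplanes. Both constructions are randomized and start from dilated lines modulo primes. In the first, the dilation factors come from a Schinzel--Szekeres set.
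\end{abstract}

\maketitle

\section{Introduction and main results}
\label{intro}

For a finite set $S \subset \R^n$, let $\tau(S)$ be the least number of parallel hyperplanes that cover $S$. Equivalently, $\tau(S)$ is the least number of values taken on $S$ by a nonzero linear functional $x \mapsto w \cdot x$. Write $|x| = \max_i |x_i|$, and for an integer $T \geq 1$ let $C_n(T) = \{ x \in \Z^n : |x| \leq T \}$. A coordinate functional shows that $\tau(S) \leq 2T+1$ for all $S \subseteq C_n(T)$. We study the smallest sets that attain this bound, putting
$$f(n,T) := \min \left\{ |S| : S \subseteq C_n(T),\ \tau(S) = 2T+1 \right\}.$$
In their work on integer sensing matrices, Fukshansky and Hsu~\cite{FH} proved that $f(n,T) \geq 2T+n$. They asked whether equality holds, and showed that it does for $T=1$. Our main result is that their bound is asymptotically sharp in every range of the two parameters.

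\begin{thm} \label{main} There is an absolute constant $K$ such that for all $n,T \geq 1$,
$$2T+n \leq f(n,T) \leq (2T+n) \left( 1 + \frac{K}{(\log (2T+n))^{1/5}} \right).$$
\end{thm}

\noindent
In particular, $(2+o(1))T$ points suffice whenever $n = o(T)$. The obvious upper bound is $f(n,T) \leq 2nT+1$, given by the lattice points on the coordinate axes, and we know of no better general bound in the literature. Over a finite field the axes are optimal. Indeed, a subset of $\F_q^n$ that cannot be covered by $q-1$ parallel hyperplanes meets every affine hyperplane, so it has at least $n(q-1)+1$ points by the theorem of Jamison~\cite{jamison} and Brouwer and Schrijver~\cite{BS}. By Theorem~\ref{main}, over the integers this product of dimension and side length is replaced by their sum.

The main difficulty arises when $n$ is small compared with $T$. We then need about $2T$ points on which every nonzero functional is nearly injective. To measure this, define the {\it defect} of $S$ to be
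$$\delta(S) := |S| - \tau(S).$$
If $|S| \geq n$, then $\delta(S) \geq n-1$ by~\cite{FH}. The planar sets of defect $1$ are those that determine distinct slopes. Erd\H{o}s, Graham, Ruzsa and Taylor~\cite{EGRT} proved that such a subset of $C_2(T)$ has $O(T^{4/5})$ points, and examples with $T^{2/3-o(1)}$ points are given in~\cite{zhang}, \cite{clemen}. Our second result concerns larger sets.

\begin{thm} \label{defect} The following hold.
\begin{enumerate}
\item Fix $n$. If $T$ is large enough and $k$ is an integer with $\sqrt T \leq k \leq T/\log T$, then there is a set $S \subseteq C_n(T)$ with $|S|=k$ and
$$\delta(S) = O_n \left( (k^2/T)^{2/3} \log^2 T \right).$$
\item For every $\alpha > 0$ there is $\gamma > 0$ such that, if $T$ is large enough and $n \leq T^{\gamma}$, then there is a set $S \subseteq C_n(T)$ with $|S| \geq (2-\alpha)T$ and $\delta(S) \leq T^{1-\gamma}$.
\end{enumerate}
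\end{thm}

\noindent
The constant $2$ in part (2) is best possible, since $\delta(S) \geq |S|-2T-1$. For comparison with part (1), the first coordinates of $k$ independent uniform points already contain on the order of $k^2/T$ repetitions on average. The next proposition shows that, in high fixed dimension, no set in general position does much better than this.

\begin{prop} \label{lower} Let $n \geq 2$, let $S \subseteq C_n(T)$ have $k \geq 2$ points, and let $M$ be the largest number of them on one hyperplane. Then $M \leq \delta(S)+1$ and
$$M \, \delta(S) \geq \frac{k(k-1)}{64\, n\, T^{n/(n-1)}}.$$
In particular, $f(n,T) \geq 2T + \frac{1}{4\sqrt n}\, T^{(n-2)/(2n-2)}$.
\end{prop}

\noindent
So for fixed $n \geq 3$ the error term in Theorem~\ref{main} cannot be dropped, and for $n=2$ the same follows from~\cite{EGRT}. We do not determine its true order, nor the pairs $(n,T)$ for which it vanishes. Proposition~\ref{lower} is proved in Section~\ref{functionals} by the averaging argument of Konyagin and Sudakov~\cite{KS}, applied to difference vectors.

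Our building block is the set of multiples of a vector $z$ modulo a prime $p$, as in P\'olya's solution of the modular queens problem~\cite{polya}. An integer functional $w$ is injective on this set unless $p$ divides $w \cdot z$, in which case it may take very few values. We therefore use many small blocks with independent directions, so that each functional damages only a few of them. To keep the blocks apart, we dilate them by integers whose pairwise least common multiples are large. This is done in Section~\ref{lines}. To reach nearly $2T$ points, the multiples of these integers must also fill almost all of $[1,T]$. Sets of integers with both properties were found by Schinzel and Szekeres~\cite{SS}, and we use them in Section~\ref{sieve}. In Section~\ref{all} we remove the restriction on the dimension by a random perturbation and prove Theorem~\ref{main}.
\bigskip

\section{Parallel hyperplanes and integer functionals}
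\label{functionals}

Logarithms are natural, and implied constants are absolute unless a subscript indicates otherwise. A vector is {\it $s$-sparse} if it has at most $s$ nonzero coordinates. An integer vector is {\it primitive} if its coordinates have greatest common divisor~$1$. Our constructions produce lists of points, possibly with repetitions. This is harmless, since deleting repeated points, or replacing them by new ones, does not decrease the number of values of any functional.

We first reduce to finitely many functionals.

\begin{lem} \label{cramer} Consider a list of points in $C_n(T)$ and an integer $s \geq 1$. Let $w$ be a nonzero $s$-sparse vector in $\R^n$, or in $\F_P^n$ for a prime $P > (2sT)^s$. Then there is a primitive $s$-sparse $w' \in \Z^n$ with $|w'| \leq (2sT)^s$ that takes no more values on the list than $w$ does.
\end{lem}

\proof
Form the integer matrix whose rows are the differences $x-x'$ of points of the list with $w \cdot x = w \cdot x'$, restricted to the support of $w$. Its columns are dependent over the field in question. Its minors have absolute value at most $s!(2T)^s \leq (2sT)^s$, so in either case the columns are dependent over $\mathbb Q$. Cramer's rule gives a nonzero kernel vector whose entries are $0$, $1$ or minors, up to sign. Dividing by the greatest common divisor and extending by zeros, we obtain $w'$.
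\endproof

Next we bound the proportion of a cube that can lie on one hyperplane.

\begin{lem} \label{atom} Let $w \in \Z^n$ be primitive, and let $y_1,\dots,y_n$ be independent and uniform on a set of $p \geq 2$ consecutive integers. Then for every $a \in \Z$,
$$\Pr (w \cdot y = a) \leq \frac{8}{p \min \{ p, |w| \}}.$$
\end{lem}

\proof
We may assume that $|w_1| = |w|$. Put $g_j = \gcd(w_1,\dots,w_j)$ and $d_j = g_{j-1}/g_j$, so that $d_2 \cdots d_n = |w|$. Reducing the equation $w \cdot y = a$ modulo $g_{j-1}$ shows that $y_{j+1},\dots,y_n$ determine $y_j$ modulo $d_j$. Also $y_2,\dots,y_n$ determine $y_1$. Hence
$$\Pr (w \cdot y = a) \leq \frac1p \prod_{j=2}^n \frac{\lceil p/d_j \rceil}{p}.$$
Each factor is at most $1$, so we are done if some $d_j \geq p$. Otherwise, select the numbers $d_j > 1$ one at a time, until their product reaches $p$ or none are left. The selected numbers have product at least $\min\{p,|w|\}$. Their sum is less than $2p$, because a sum of integers greater than $1$ is at most their product and the last one selected is less than $p$. The corresponding factors therefore have product at most $\prod d_j^{-1} (1+d_j/p) \leq e^2/\min\{p,|w|\}$.
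\endproof

We close this section with the lower bound.

\proof[Proof of Proposition~\ref{lower}]
If the nonempty level sets of a nonzero functional on $S$ have sizes $m_i$, then $\sum (m_i-1) \leq \delta(S)$. Hence $M \leq \delta(S)+1$, and at most $M\delta(S)/2$ pairs of points lie in a common level set.

Let $R = \lceil (4nT)^{1/(n-1)} \rceil \leq 16\, T^{1/(n-1)}$, and choose $v,v'$ independently and uniformly from $\{1,\dots,R\}^n$. For $x,x' \in S$, the integer $v \cdot (x-x')$ has at most $2nTR$ possible values. By the Cauchy--Schwarz inequality,
$$\Pr \big( (v-v') \cdot (x-x') = 0,\ v \neq v' \big) \geq \frac{1}{2nTR} - \frac{1}{R^n} \geq \frac{1}{4nTR}.$$
So some nonzero functional has at least $\binom k2 /(4nTR)$ pairs in common level sets, which gives the displayed inequality. For the last claim, take $k = f(n,T) > 2T$ and $\tau(S) = 2T+1$, so that $M\delta(S) \leq (k-2T)^2$.
\endproof
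\bigskip

\section{Dilated lines modulo primes}
\label{lines}

Let $\cC$ be a finite set of positive integers. For each $c \in \cC$, suppose that we are given an odd prime $p_c$ with $c(p_c-1) \leq 2T$ and an integer $1 \leq \kappa_c < p_c$. Choose vectors $z_c \in \F_{p_c}^n$ independently and uniformly. Let $y_{c,t}$ be the integer vector with
$$y_{c,t} \equiv t z_c \pmod{p_c}, \qquad |y_{c,t}| \leq (p_c-1)/2.$$
The {\it block} of $c$ consists of the points $c\, y_{c,t} \in C_n(T)$ with $1 \leq t \leq \kappa_c$. Together the blocks form a random list of $k = \sum_c \kappa_c$ points.

\begin{ex} Let $n=2$, $T=26$ and $\cC = \{11,13\}$, with $p_c=5$ and $\kappa_c=4$. The directions $(1,2)$ and $(1,3)$ give the blocks
$$\{ \pm (11,22),\ \pm (22,-11) \} \quad \text{and} \quad \{ \pm (13,-26),\ \pm (26,13) \}.$$
The functional $(2,-1)$ takes the values $0, \pm 55$ on the first block and $\pm 52, \pm 39$ on the second. It fails to be injective only on the block whose direction it annihilates modulo $5$. A value common to both blocks would have to be a multiple of $143$.
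\end{ex}

\begin{lem} \label{blocks} Let $m,\kappa,\beta,B > 0$. Suppose that $p_c \geq m$ and $\kappa_c \leq \min\{\kappa, \beta p_c\}$ for all $c \in \cC$, and that $\operatorname{lcm}(c,c') > BT$ for all distinct $c,c' \in \cC$. Let $w \in \Z^n$ be primitive and $s$-sparse, and suppose that no positive integer up to $s|w|T$ has more than $D$ divisors in $\cC$. Put
$$\mu = \frac km + \frac{8 \beta D k}{\min \{ m, B/s \}}.$$
Then for every $u > 0$, with probability at least $1-e^{-u}$ the functional $w$ takes at least $k - 2\mu - u\kappa$ values on the list.
\end{lem}

\proof
Reveal the blocks one at a time. Let $\kappa_c - L_c$ be the number of new values contributed by the block of $c$. Then $0 \leq L_c \leq \kappa$, and $w$ takes $k - \sum_c L_c$ values in all. Let $V_c$ be the number of nonzero multiples of $c$ among the values taken on earlier blocks.

Since $w$ is primitive, $w \cdot z_c = 0$ in $\F_{p_c}$ with probability $1/p_c$. Outside this event the integers $w \cdot y_{c,t}$ are distinct and nonzero, so $L_c$ counts the $t$ for which $c\, w \cdot y_{c,t}$ is one of those $V_c$ values. Each $y_{c,t}$ is uniform on a cube with $p_c$ points on a side. By Lemma~\ref{atom}, the expectation $\mu_c$ of $L_c$ conditional on the earlier blocks satisfies
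$$\mu_c \leq \frac{\kappa_c}{m} + \frac{8 \beta V_c}{\min\{m,|w|\}}.$$
All values of $w$ on $C_n(T)$ have absolute value at most $s|w|T$. If $s|w| \leq B$, the condition on least common multiples gives $V_c=0$ for every $c$. Otherwise $|w| > B/s$, and we use $\sum_c V_c \leq Dk$. In both cases $\sum_c \mu_c \leq \mu$ for every outcome.

Since $e^x \leq 1+2x$ on $[0,1]$, the conditional expectation of $e^{(L_c - 2\mu_c)/\kappa}$ is at most~$1$. Therefore $\E \exp(\sum_c L_c/\kappa) \leq e^{2\mu/\kappa}$, and Markov's inequality finishes the proof.
\endproof

Taking the dilation factors to be primes gives the first half of Theorem~\ref{defect}.

\proof[Proof of Theorem~\ref{defect}(1)]
Put $\lambda = k^2/T \geq 1$. Choose a prime $p$ between $(T^2/k)^{1/3}$ and $2(T^2/k)^{1/3}$, and let $Q = T/p$. Then $\sqrt T/2 \leq Q \leq T^{2/3}$, so for large $T$ there are at least $4Q/(3\log T)$ primes in $(Q,2Q]$. Let
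$$\kappa = \left\lceil \frac{3k \log T}{4Q} \right\rceil \ll \lambda^{1/3} \log T,$$
and note that $\kappa \leq \lceil 3p/4 \rceil < p$. We can thus choose a set $\cC$ of primes in $(Q,2Q]$ and integers $1 \leq \kappa_c \leq \kappa$ with sum $k$. Take $p_c=p$ for all $c$.

Let $w$ be primitive with $|w| \leq (2nT)^n$. Lemma~\ref{blocks} applies with $s=n$, $m=p$, $D = O_n(1)$ and
$$\beta = \kappa/p \ll (k/T) \log T, \qquad B = T/p^2 \asymp \lambda^{1/3}.$$
Since $B \leq p$ and $k/p \asymp \lambda^{2/3}$, we get $\mu \ll_n \lambda^{2/3} \log T$. There are $T^{O_n(1)}$ such vectors $w$, so we can take $u = O_n(\log T)$ and apply a union bound. With positive probability, all of them take at least $k - O_n(\lambda^{2/3}\log^2 T)$ values. By Lemma~\ref{cramer}, so does every nonzero real functional.
\endproof
\bigskip

\section{Schinzel--Szekeres sets}
\label{sieve}

We now choose dilation factors whose multiples nearly partition $\{1,\dots,T\}$. Let $\ell(d)$ be the least prime factor of $d > 1$. The Schinzel--Szekeres function is defined by $F(1)=1$ and
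$$F(a) = \max \{ d\, \ell(d) : d \mid a,\ d>1 \} \qquad (a > 1);$$
see~\cite{wein2} for its history. We use two known estimates, valid for $x \geq 2$. The first is due to Saias \cite[Theorem~1]{saias} (see also \cite[(2)]{wein1}):
\begin{equation}
\label{saias}
\# \{ a \leq x : F(a) \leq ta \} \ll x \, \frac{\log t}{\log x} \qquad (t \geq 2).
\end{equation}
The second is the upper bound sieve \cite[Theorem~2.2]{HR} combined with Mertens' theorem: for $2 \leq y \leq z \leq x$,
\begin{equation}
\label{brun}
\# \{ a \leq x : a \text{ has no prime factor in } [y,z] \} \ll x \, \frac{\log y}{\log z}.
\end{equation}

In the next two statements, $T$ is larger than a suitable absolute constant and
\begin{equation}
\label{range}
(\log T)^{-1/4} \leq \eps \leq 1/2, \qquad B = T^{\eps}, \qquad m = T^{\eps^2}.
\end{equation}
The following set is a truncation of the one introduced in~\cite{SS}.

\begin{lem} \label{SSset} There is a set $\cC$ of integers in $(\sqrt T, T/m]$, all of whose prime factors exceed $B$, such that $\operatorname{lcm}(c,c') > BT$ for distinct $c,c' \in \cC$ and
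$$(1-O(\eps))\, T \leq \sum_{c \in \cC} \lfloor T/c \rfloor \leq T.$$
\end{lem}

\proof
Call $d>1$ {\it large} if $d\,\ell(d) > BT$. Let $\cC'$ be the set of large integers $c \leq T$ with no large proper divisor. Each $c \in \cC'$ satisfies $c > \sqrt T$ and $\ell(c) > B$. If $c,c' \in \cC'$ are distinct and $\ell(c) \leq \ell(c')$, then $c' \nmid c$, and so
$$\operatorname{lcm}(c,c') \geq c\, \ell(c') \geq c\, \ell(c) > BT.$$
Let $\cC = \{ c \in \cC' : c \leq T/m \}$. No positive integer up to $T$ has two divisors in $\cC$, so the sum in the statement counts those that have one. It remains to show that only $O(\eps T)$ have none.

If $a \leq T$ has no divisor in $\cC'$, then $F(a) \leq BT$. Hence either $a \leq T/B \leq \eps T$ or $F(a) \leq B^2 a$, and by~\eqref{saias} there are $O(\eps T)$ such $a$. If $a \leq T$ has a divisor $c \in \cC' \setminus \cC$, then $a/c < m$, so $a$ has no prime factor in $[m,B]$. By~\eqref{brun} there are $O(\eps T)$ such $a$ as well.
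\endproof

\begin{prop} \label{sparse} Assume~\eqref{range} and let $n \leq T^2$. There is a list of $k_0$ points in $C_n(T)$, with $(2-O(\eps))T \leq k_0 \leq 2T$, on which every nonzero real functional with at most $T^{\eps^3/4}$ nonzero coefficients takes at least $k_0 - T^{1-\eps^2/3}$ values.
\end{prop}

\proof
Take $\cC$ from Lemma~\ref{SSset}. Let $p_c$ be the largest prime up to $2\lfloor T/c \rfloor$, and let $\kappa_c = p_c-1$. Since $1/\log m \leq \eps$, the prime number theorem with its classical error term gives $\kappa_c = (2-O(\eps)) \lfloor T/c \rfloor$ and $p_c \geq m$. Thus $k_0 = \sum_c \kappa_c$ has the required size.

Let $s = \lfloor T^{\eps^3/4} \rfloor \leq T^{1/32}$, and let $w$ be primitive and $s$-sparse with $|w| \leq (2sT)^s$. Then $s|w|T \leq T^{3s}$. A positive integer up to $T^{3s}$ has at most $3s/\eps$ prime factors greater than $B$, and each $c \in \cC$ is a product of at most $1/\eps$ primes greater than $B$. Such an integer therefore has at most
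$$(4s/\eps)^{1/\eps} \leq T^{\eps^2/2} = \sqrt m$$
divisors in $\cC$. Here we used $4/\eps \leq T^{\eps^3/4}$, which follows from~\eqref{range}.

Apply Lemma~\ref{blocks} with $D = \sqrt m$, $\beta=1$, $\kappa = 2\sqrt T$ and $u = T^{1/4}$. As $B/s \geq m$, we have $\mu \leq 18T/\sqrt m$, and hence
$$2\mu + u\kappa \leq 36\, T^{1-\eps^2/2} + 2\,T^{3/4} \leq T^{1-\eps^2/3}.$$
The number of vectors $w$ under consideration is at most $(3n(2sT)^s)^s < e^u$. So some outcome works for all of them, and Lemma~\ref{cramer} extends the conclusion to real functionals.
\endproof

\proof[Proof of Theorem~\ref{defect}(2)]
Apply Proposition~\ref{sparse} with a constant $\eps$ that is small enough in terms of $\alpha$, and take $\gamma = \eps^3/4$.
\endproof
\bigskip

\section{Point-sets in every dimension}
\label{all}

Proposition~\ref{sparse} controls only sparse functionals. To handle the others, we resample a few coordinates of each point, and for this we need three lemmas. Throughout this section $q = 2T+1$.

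\begin{lem} \label{chains} If $w \in \R^n$ has at least two nonzero coordinates and $x$ is uniform on $C_n(T)$, then $w \cdot x$ lies in any given set of $2T$ numbers with probability at most $3/4$.
\end{lem}

\proof
By symmetry we may assume that $w_1,w_2>0$. Condition on $x_3,\dots,x_n$, and partition the square of pairs $(x_1,x_2)$ according to the value of $\min\{x_1,-x_2\}$. The parts are chains in the coordinatewise order, of sizes $1,3,\dots,2q-1$, and $w$ is injective on each. A set of $q-1$ values is therefore missed by at least $1+3+\dots+q \geq q^2/4$ pairs.
\endproof

The uniform distribution on $\{-T,\dots,T\}$ has Fourier transform
$$\varphi(t) = \frac{\sin \pi q t}{q \sin \pi t}.$$
Writing $\|t\|$ for the distance from $t$ to the nearest integer, we have
\begin{equation}
\label{fourier}
|\varphi(t)| \leq \left( 1+q^2\|t\|^2 \right)^{-1/2}.
\end{equation}
Indeed, put $v = q\|t\|$. If $v \geq 1$, then $|\varphi(t)| \leq 1/(2v)$. If $v<1$, then $q \sin(\pi v/q) \geq 2\sin(\pi v/2)$ by concavity, so $|\varphi(t)| \leq \cos(\pi v/2) \leq (1+v^2)^{-1/2}$. This gives a standard estimate of Littlewood--Offord type.

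\begin{lem} \label{LO} Let $r \geq 2$, let $P \geq 2q\sqrt r$ be prime, and let $w_1,\dots,w_r \in \F_P$ be nonzero. If $x_1,\dots,x_r$ are independent and uniform on $\{-T,\dots,T\}$, then $\sum w_i x_i$ takes each value in $\F_P$ with probability at most $5/(q\sqrt r)$.
\end{lem}

\proof
By Fourier inversion, H\"older's inequality and~\eqref{fourier}, the probability is at most
$$\frac1P \sum_{\xi \in \F_P} |\varphi(\xi/P)|^r \leq \frac1P + \int_{\R} \frac{dt}{1+rq^2t^2/2} = \frac1P + \frac{\pi\sqrt2}{q\sqrt r},$$
and the claim follows.
\endproof

We must also count the functionals modulo $P$ that concentrate more than usual. Counting results of this kind were developed in~\cite{FJLS}. The proof below adapts the sumset method of Hal\'asz~\cite{halasz}, in the dual form used by Nguyen and Vu~\cite{NV}. For a prime $P$ and $0 < \eta \leq 1$, let $U = \{ a \in \F_P : \|a/P\| \leq 1/(2q) \}$. Let $\psi$ equal $1$ on $U$ and $1-\eta/10$ elsewhere, and define
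$$Z(w) = \frac1P \sum_{\xi \in \F_P} \prod_{i=1}^n \psi(\xi w_i) \qquad (w \in \F_P^n).$$

\begin{lem} \label{count} Let $1 \leq h \leq q/3$ be an integer and let $\zeta > 16/P$. The number of $w \in \F_P^n$ with $Z(w) \geq \zeta$ is at most
$$2^n \exp \left( \frac{60\, h \log^2 P}{\eta} \right) \left( 1 + \frac{16}{h\zeta} \right)^n.$$
\end{lem}

\proof
Given such a $w$, let $g_i(\xi) = \prod_{j \leq i} \psi(\xi w_j)$ and let $Z_i$ be the mean of $g_i$. Then $1 = Z_0 \geq \dots \geq Z_n \geq \zeta$. Let $\sigma_i$ be the probability measure $g_{i-1}/(PZ_{i-1})$ on $\F_P$, and put
$$W_i = \left\{ a \in \F_P : \sigma_i \{ \xi : \xi a \notin U \} \leq 1/(6h) \right\}.$$
This set contains $0$ and depends only on $w_1,\dots,w_{i-1}$. If $w_i \notin W_i$, then $Z_i \leq (1-\eta/(60h)) Z_{i-1}$. As $Z_n > 1/P$, this happens for at most $60 h \eta^{-1} \log P$ indices $i$.

Next we bound $|W_i|$. Let $b$ be a sum of $h$ elements of $W_i$. With $\sigma_i$-probability at least $5/6$ we have $\|\xi b/P\| \leq h/(2q) \leq 1/6$. Hence $\widehat\sigma_i(b) = \sum_\xi \sigma_i(\xi) e^{2\pi \sqrt{-1}\, \xi b/P}$ has real part at least $\frac56 \cdot \frac12 - \frac16 = \frac14$. By Parseval's identity,
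$$\sum_{b \in \F_P} |\widehat\sigma_i(b)|^2 = P \sum_{\xi \in \F_P} \sigma_i(\xi)^2 \leq \frac{1}{Z_{i-1}} \leq \frac1\zeta.$$
So there are at most $16/\zeta < P$ such sums $b$. The Cauchy--Davenport theorem now gives $h(|W_i|-1) \leq 16/\zeta$.

To specify $w$, first choose the set of indices with $w_i \notin W_i$, and then choose the coordinates in order. There are at most $P$ choices at each of these indices, and at most $1+16/(h\zeta)$ at each of the others.
\endproof

A single resampling rate would not serve our purpose. A point with no resampled coordinate in the support of $w$ keeps its value, and a point with many is unlikely to collide with another, but we have no control in between. We therefore let each point choose its own rate from a wide range.

\proof[Proof of Theorem~\ref{main}]
The lower bound is from~\cite{FH}. Put $N = 2T+n \geq q$. Since $f(n,T) \leq 2nT+1$, we may assume that $N$ is large, and all limits below are as $N \to \infty$. Set
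$$\eps = (\log N)^{-1/5}, \qquad J = \lceil 1/\eps \rceil, \qquad \eta = \eps^{3J}, \qquad s_0 = \lceil \eta^{-2} \rceil,$$
and fix a prime $P$ with $(2s_0N)^{s_0} < P \leq 2(2s_0N)^{s_0}$. We have
\begin{equation}
\label{eta}
\log (1/\eta) \asymp (\log N)^{1/5} \log\log N,
\end{equation}
and consequently
\begin{equation}
\label{sizes}
\log^2 N \leq 1/\eta = N^{o(1)}, \qquad N^{3/\eps} \leq P \leq \exp(\eta^{-3}).
\end{equation}

\medskip
\noindent
{\it Step 1: the random list.} There is a list of $k_0 \leq 2T$ points of $C_n(T)$ on which every nonzero $s_0$-sparse real functional takes at least $q - O(\eps N)$ values. If $T < \eps N$, the empty list will do. If $T \geq \eps N$, then~\eqref{range} holds, $n \leq T^2$, and $s_0 \leq T^{\eps^3/4}$ by~\eqref{eta}, so Proposition~\ref{sparse} provides the list.

Fix this list, and perturb its points independently as follows. A point chooses $j \in \{1,\dots,J\}$ uniformly. Then each of its coordinates, independently with probability $\eps^{3j}$, is replaced by a fresh uniform element of $\{-T,\dots,T\}$. Finally, append independent uniform points of $C_n(T)$ until the list has length
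$$k = \lceil (1+A\eps) N \rceil \leq 2N,$$
where the absolute constant $A \geq 1$ is chosen in Step~2. We regard the appended points as resampled at rate $1$. Thus the $k$ points are independent, and every rate is at least~$\eta$.

\medskip
\noindent
{\it Step 2: sparse functionals.} Let $\mathcal W$ be the set of primitive $s_0$-sparse $w \in \Z^n$ with $|w| < P$. By~\eqref{sizes}, $|\mathcal W| \leq (2nP)^{s_0} = \exp(N^{o(1)})$. Fix $w \in \mathcal W$, with support of size $s$, and let $\nu$ be the number of its values on the $k_0$ perturbed points.

Select one point of the original list for each value that $w$ takes on it. Call a selected point {\it quiet} if none of its coordinates in the support of $w$ is resampled, and {\it loud} if at least $\eps^{-2}/2$ of them are. If $\eps^{3j}s \leq \eps$, the point is quiet with probability at least $1-\eps$. If $\eps^{3j}s \geq \eps^{-2}$, it is loud with probability at least $1-4\eps^2$, by Chebyshev's inequality. At most one $j$ satisfies neither condition. Hence each selected point is quiet or loud with probability $1-O(\eps)$.

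Condition on which coordinates are resampled. The quiet points have distinct values. Reveal the loud points one at a time. Fewer than $q$ values have been seen at any stage, so by Lemma~\ref{LO} a loud point repeats one of them with probability at most $5\sqrt2\,\eps$. It follows that $\E\nu \geq q - O(\eps N)$. Changing one point changes $\nu$ by at most $1$. By the bounded differences inequality~\cite{mcdiarmid}, there is therefore an absolute constant $K_1 \geq 1$ such that
\begin{equation}
\label{nearly}
\nu \geq q - K_1 \eps N
\end{equation}
with probability at least $1-\exp(-2\eps^2 N)$.

Take $A = 8K_1$, so that at least $8K_1\eps N$ uniform points are appended. Suppose that $s \geq 2$. While fewer than $q$ values have appeared, Lemma~\ref{chains} shows that each appended point gives a new value with conditional probability at least $1/4$. Given~\eqref{nearly}, Chernoff's bound shows that $q$ values are reached with probability at least $1-\exp(-\eps N/4)$.

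By a union bound over $\mathcal W$, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] Every $w \in \mathcal W$ with at least two nonzero coordinates takes at least $q$ values on the list.
\item[(b)] Each coordinate takes all but at most $K_1\eps N$ of the values $-T,\dots,T$.
\end{enumerate}

\medskip
\noindent
{\it Step 3: the remaining functionals.} We show that the following also holds with probability $1-o(1)$.
\begin{enumerate}
\item[(c)] Every $w \in \F_P^n$ with more than $s_0$ nonzero coordinates takes at least $q$ values on the list.
\end{enumerate}
Let $w \in \F_P^n$ have support of size $s > s_0$. Let $\rho(w)$ be the maximum of $\Pr(w \cdot x = a)$ over $a \in \F_P$ and over the $k$ random points $x$. By Chernoff's bound, a point has fewer than $\eta s/2$ resampled coordinates in the support with probability at most $e^{-\eta s/8}$. Since $\eta s \geq \log^2 N$, Lemma~\ref{LO} gives
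\begin{equation}
\label{rho}
q\rho(w) \leq 5\sqrt2\, (\eta s)^{-1/2} + q e^{-\eta s/8} \leq 9 (\eta s)^{-1/2} \leq 9\sqrt\eta < 1.
\end{equation}
If $w$ takes at most $2T$ values, then at least $k-2T \geq n+\eps N$ points each repeat one of at most $2T$ earlier values. Summing over the possible sets of such points, we obtain
\begin{equation}
\label{fail}
\Pr ( w \text{ takes at most } 2T \text{ values} ) \leq 4^N (q\rho(w))^{n+\eps N}.
\end{equation}
We now sum~\eqref{fail} over $w$.

There are at most $(nP)^{\sqrt N} = e^{o(N)}$ vectors with $s_0 < s \leq \sqrt N$. By~\eqref{rho} and the inequality $\eta^{\eps} \leq \eps^3$, their total contribution is at most $e^{O(N)} \eps^{3N/2} = o(1)$.

For $s > \sqrt N$, \eqref{rho} gives $q\rho(w) \leq N^{-1/5}$. We also have $\rho(w) \leq Z(w)$. Indeed, condition on the rate $\eta' \geq \eta$ of a point $x$, so that its coordinates are independent. The Fourier transform of $w_ix_i$ at $\xi$ has modulus at most
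$$1-\eta'+\eta' |\varphi(\xi w_i/P)| \leq \psi(\xi w_i),$$
because $|\varphi(a/P)| \leq 9/10$ for $a \notin U$ by~\eqref{fourier}. The claim follows by Fourier inversion. Hence, by~\eqref{sizes}, the vectors with $Z(w) \leq 32/P$ contribute at most
$$P^n\, 4^N (32q/P)^{n+\eps N} \leq 4^N (32N)^{2N} P^{-\eps N} = o(1).$$

Divide the remaining vectors into at most $\log_2 P$ classes of the form $\zeta < Z(w) \leq 2\zeta$, with $\zeta \geq 32/P$. Apply Lemma~\ref{count} with $h = \max\{1, \lfloor \eta^8 q \rfloor\}$. Then $\eta^8q/2 \leq h \leq q/3$, and by~\eqref{sizes},
$$60\, h\, \eta^{-1} \log^2 P \leq 60 (\eta^{-7} + \eta N) \leq N.$$
Writing $\omega = \min\{1,2q\zeta\}$, we find that a class has at most $e^N (130\, \eta^{-8}/\omega)^n$ members. Each of them satisfies $(q\rho(w))^{n+\eps N} \leq \omega^n N^{-\eps N/5}$. So one class contributes at most
$$(4e)^N (130\, \eta^{-8})^n N^{-\eps N/5} \leq \exp \left( O(N \log(1/\eta)) - \tfrac15 N (\log N)^{4/5} \right).$$
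By~\eqref{eta} and~\eqref{sizes}, the sum over all classes is $o(1)$. This proves (c).

\medskip
\noindent
{\it Step 4: completing the coordinates.} Fix an outcome satisfying (a), (b) and (c). By~(b), we can append $\lceil K_1\eps N \rceil$ points of $C_n(T)$ whose $i$th coordinates include all the missing values of the $i$th coordinate, for every $i$ at once. The resulting set $S$ has at most $(1+O(\eps))N$ points. Together with (a), this ensures that every $w \in \mathcal W$ takes at least $q$ values on $S$.

Suppose that $\tau(S) \leq 2T$. By Lemma~\ref{cramer}, some primitive integer functional takes at most $2T$ values on $S$. Its reduction modulo $P$ is nonzero and also takes at most $2T$ values, so by (c) this reduction is $s_0$-sparse. Lemma~\ref{cramer}, now over $\F_P$, gives an element of $\mathcal W$ with at most $2T$ values on $S$. This contradiction shows that $\tau(S) = 2T+1$.
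\endproof

\begin{rem} Every coordinate of a point in Section~\ref{sieve} is a multiple of an integer in $(\sqrt T, T/m]$, so the primes in $(T/2,T]$ never occur as coordinates. These blocks therefore always leave at least a constant times $T/\log T$ values to be supplied by other points.
\end{rem}

This leaves two questions for fixed $n \geq 2$. Is $f(n,T) - 2T = O_n(T^{1-\gamma})$ for some $\gamma > 0$? And what is the least defect of $k$ points in $C_n(T)$? In the range of Theorem~\ref{defect}(1), our bounds place it between $(k^2/T)^{1/2}\, T^{-1/(2n-2)}$ and $(k^2/T)^{2/3} \log^2 T$, up to constants depending on $n$.
\bigskip

\end{document}
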